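# When Does Auxiliary Learning Overfit? Sharp Dependence on Task Similarity and Auxiliary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An auxiliary objective is expected to help most when it resembles the end-task and comes with plenty of data. Dery et al. (2023) support this view with a stability bound for SGD with dynamic task sampling. At fixed sampling weights, however, the order of the bound they prove depends on neither the task dissimilarity $\Delta$ nor the auxiliary sample size. We prove a bound that depends on both. It is never worse in order, and it can lower the exponent of the training time to that of the smoother task. When the auxiliary sample is at least as large as the end-task sample, we also determine, up to a constant factor, the number of steps after which SGD can overfit:

$$\min\Big\{N_e^{1+1/Q}H^{1/q-1/Q},\;\; N_r^{1+1/Q}\log\log(16H)\Big\},\qquad H=\min\{N_e,1/\Delta\}.$$

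Here $N_e$ and $N_r$ are the sample sizes of the end-task and of the less smooth task. The exponents $q<Q$ are the smaller and the average smoothness, scaled by the step size constant. The matching lower bound holds for the generalization error itself.

## 1 Introduction

A common way to train on a small end-task is to interleave its gradient steps with steps on an auxiliary objective. Dery et al. (2023, Theorem 4.1) analyze this procedure for smooth non-convex losses. They draw two recommendations from their bound: choose auxiliary objectives whose gradients are close to those of the end-task, and use more auxiliary data.

Their proof supports these recommendations only weakly. The dissimilarity $\Delta$ enters through $\Delta+2L$, where $L$ is the Lipschitz constant, so it changes only a constant factor. The auxiliary sample size cancels once the sampling weights are fixed. Their best guarantee becomes vacuous after about $N_e^{1+1/Q}$ steps, even with $\Delta=0$ and unlimited auxiliary data (Appendix C).

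The difficulty is that similarity is a property of population risks, while SGD reuses a finite sample. We handle this by treating the rate at which two coupled runs separate as a loss with its own generalization gap. That gap is controlled by the influence of a *second* training example. The result is a closed system of inequalities for the influences of all examples, and solving it gives a bound with separate terms for smoothness, similarity and data reuse.

We then construct a learning problem in which each of these three effects can cause overfitting. Together, the bounds give the exact order of the worst-case overfitting time. Similarity and auxiliary data can delay overfitting by a polynomial factor, but only jointly, and each stops helping at an explicit threshold.

## 2 Related Work

Algorithmic stability (Bousquet and Elisseeff, 2002) was applied to SGD by Hardt et al. (2016). For $n$ samples, $\beta$-smooth losses and steps $c/t$, they obtain the rate $T^{c\beta/(1+c\beta)}/n$. Dery et al. (2023), the closest work to ours, extend their argument to two tasks, using the similarity assumption of Liu et al. (2022). We keep the coupling of Hardt et al., but use on-average stability (Shalev-Shwartz et al., 2010; Lei and Ying, 2020).

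Kuzborskij and Lampert (2018) replace $\beta$ by a data-dependent curvature, assuming Lipschitz Hessians. Zhang et al. (2022) average over the first use of the replaced example and derive stability lower bounds from negative curvature. We use both ideas. Their arXiv version also states an upper bound of order $T^{c\beta}\log n/n^{1+c\beta}$ for $T>n$, which becomes vacuous at essentially the same time as that of Hardt et al. We do not rely on it: Theorem 3.3 with $T=2N_e$ excludes a bound of that form in our setting.

Stability has also been used to transfer gradients from sample to population (Yuan and Li, 2022), and to study heterogeneous clients (Sun et al., 2024), synthetic data (Shidani et al., 2025) and multi-pass preconditioned SGD (Vary et al., 2026). Other theories of auxiliary data treat convex losses (Deng and Kpotufe, 2025) or online teacher-student models (Milanesio et al., 2026). To our knowledge, none of these determines how similarity and sample size govern non-convex overfitting.

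Our lower bound uses exponentially many directions to represent possible samples, as Feldman (2016) does. It also makes the iterate record the training set, as in Amir et al. (2021) and Schliserman et al. (2024). The encoding is a variant of the tensor product feature map of Stoudenmire and Schwab (2016).

## 3 The Effect of Similarity and Data on End-task Generalization

Let $f_e(w;z)$ and $f_a(w;z)$ be the end-task and auxiliary losses, with $w\in\mathbb R^d$. Both take values in $[0,1]$ and are $L$-Lipschitz in $w$. They are $\beta_e$-smooth and $\beta_a$-smooth respectively. Write $F_e,F_a$ for their population risks. We use the similarity assumption in its original population form (Liu et al., 2022).

**Assumption A.1:** $\|\nabla F_a(w)-\nabla F_e(w)\|\le\Delta$ for all $w$, where $\Delta\in[0,1]$.

**Dynamic sampling:** The two tasks have independent i.i.d. samples of sizes $N_e$ and $N_a$. Start from a fixed $w_0$. Step $t$ picks a task with probabilities $\lambda_e\in(0,1)$ and $\lambda_a=1-\lambda_e$, picks one of its examples uniformly, and takes a gradient step of deterministic size $0\le\alpha_t\le c/t$. With $\hat F_e$ the empirical end-task risk, the generalization error is

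$$\epsilon_{\rm gen}=\big|\mathbb E[F_e(w_T)-\hat F_e(w_T)]\big|.$$

**Notation:** Label the tasks $s$ (smooth) and $r$ (rough) so that $0<\beta_s<\beta_r$. Either may be the end-task. Put

$$q=c\beta_s,\qquad Q=c(\lambda_e\beta_e+\lambda_a\beta_a),\qquad \kappa=q+q/Q,$$

$$p_e=\lambda_e/N_e,\qquad t_q=T^{q/(1+q)},\qquad t_Q=T^{Q/(1+Q)}.$$

The probability $p_e$ is the ratio $\gamma/N'$ of Dery et al., whose best rate is $p_et_Q$. Define

$$J(\Delta)=\int_0^\infty\min\{1,\Delta x^{-\kappa},\Delta x^{-1-Q}\}\,dx,\qquad \omega(\Delta)=\Delta^{-1/(1+Q)}J(\Delta),\qquad\omega(0)=0.$$

For fixed $q$ and $Q$, direct integration gives these orders.

| | $\kappa<1$ | $\kappa=1$ | $\kappa>1$ |
|---|---|---|---|
| $J(\Delta)$ | $\Delta$ | $\Delta\log(e/\Delta)$ | $\Delta^{1/\kappa}$ |
| $\omega(\Delta)$ | $\Delta^{\frac Q{1+Q}}$ | $\Delta^{\frac Q{1+Q}}\log(e/\Delta)$ | $\Delta^{\frac{Q-q}{q(1+Q)}}$ |

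The symbol $\lesssim$ hides constants depending only on $c,L,\beta_e,\beta_a$. The symbols $\lesssim_\lambda$ and $C$ allow dependence on $\lambda_e$ as well. No constant depends on $d,T,N_e,N_a$ or $\Delta$.

**Theorem 3.1 (Generalization under dynamic sampling).** *Under Assumption A.1,*

$$\epsilon_{\rm gen}\lesssim p_e\Big[t_q+t_Q\min\big\{1,\ \omega(\Delta)+(t_Q/N_r)^Q\big\}\Big].\tag{1}$$

*If the stronger condition $\|\nabla f_a(w;z)-\nabla f_e(w;z')\|\le\Delta$ holds for all $w,z,z'$, then also $\epsilon_{\rm gen}\lesssim p_et_QJ(\Delta)$.*

*Proof.* See Appendix A. ∎

Thus, with small $\Delta$ and large $N_r$, the rate is that of the smoother task. Our second result identifies how long SGD can run before it overfits. Let

$$H=\min\{N_e,1/\Delta\},\qquad \ell=\log\log(16H),$$

$$T_{\rm sim}=N_e^{1+1/Q}H^{1/q-1/Q},\qquad T_{\rm data}=N_r^{1+1/Q}\ell,\qquad T^\star=\min\{T_{\rm sim},T_{\rm data}\}.$$

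**Theorem 3.2 (Exact overfitting time).** *Suppose $N_r\ge N_e$, which holds whenever $N_a\ge N_e$.*

*(a) Every problem satisfying Assumption A.1 has $\epsilon_{\rm gen}\le C\,(T/T^\star)^{q/(3+q)}$.*

*(b) For all such $N_e,N_a$ and every $\Delta\in[0,1]$, some problem satisfying Assumption A.1, run with $\alpha_t=c/t$, has $\epsilon_{\rm gen}\ge1/C$ for every $T\ge CT^\star$.*

*Proof.* See Appendix A for (a) and Appendix B for (b). ∎

Hence the worst-case error tends to zero if $T/T^\star\to0$, and is bounded away from zero once $T\ge CT^\star$. We also bound it from below at earlier times.

**Theorem 3.3 (Lower bound on the rate).** *For all $N_e,N_a$, all $\Delta\in[0,1]$ and all $T\ge C$, some problem satisfying Assumption A.1, run with $\alpha_t=c/t$, has*

$$\epsilon_{\rm gen}\gtrsim_\lambda\min\Big\{1,\ p_e\Big[t_q+t_Q\Delta^{\frac{Q-q}{q(1+Q)}}+t_Q\mathbf 1\{CN_r\log\log(16T)\le t_Q\}\Big]\Big\}.$$

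*Proof.* See Appendix B. ∎

So (1), capped at 1, is optimal up to constants when $N_r\ge T$ and $\kappa>1$. It is also optimal whenever the indicator equals 1.

For example, let $q=1$ and $Q=2$, with a rough auxiliary task. The earlier rate is $T^{2/3}/N_e$, which is vacuous after $N_e^{3/2}$ steps. For $N_a\ge T$, the true worst-case rate is $\min\{1,(T^{1/2}+\Delta^{1/3}T^{2/3})/N_e\}$. For every $N_a\ge N_e$,

$$T^\star=\min\{N_e^2,\ N_e^{3/2}\Delta^{-1/2},\ N_a^{3/2}\ell\}.$$

At fixed sampling weights, Theorem 3.2 gives three worst-case prescriptions.

- **(P1)** Given enough rough-task data, similarity delays overfitting by a factor $\Delta^{-(1/q-1/Q)}$. The gain stops at $\Delta=1/N_e$.
- **(P2)** Increasing $N_a$ beyond $N_e$ changes the order of the overfitting time only if the auxiliary task is the rough one. The gain stops when $T_{\rm data}$ reaches $T_{\rm sim}$.
- **(P3)** Neither suffices alone. If $\Delta$ is constant, or $N_r$ is comparable to $N_e$, then $T^\star$ exceeds $N_e^{1+1/Q}$ by at most a factor of order $\ell$.

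## 4 Limitations and Conclusion

Our results concern the expected generalization gap and do not control training error. They require independent samples, so they exclude auxiliary objectives computed on the end-task inputs. The lower bounds use very high dimension, and their constants depend on $\lambda_e$. Theorem 3.2 is sharp for every $\kappa$, but before time $T^\star$ we have not shown that (1) is optimal when $\kappa\le1$ or when $N_r$ is intermediate.

Within this setting, the worst-case effect of similarity and auxiliary data on the overfitting time is now determined. Together they can raise it from $N_e^{1+1/Q}$ to $N_e^{1+1/q}$, and no further.

## Appendix A. Upper Bounds for Dynamic Sampling

### A.1 Definitions

Index all $N_e+N_a$ examples together, and let $\mathcal R$ be the set of rough indices. Index $j$ carries the example $z_j$, has smoothness $\beta_j$, and is drawn with probability $p_j$. Let $I_t$ be the index drawn at step $t$, let $\mathcal F_t=\sigma(I_1,\dots,I_t)$, and let $\tau_j$ be the first time $j$ is drawn.

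Let $w^j_t$ be the run with the same indices and with $z_j$ replaced by an independent copy. In $w_t^{jk}$, both $z_j$ and $z_k$ are replaced by their copies. The *influence* of $j$ is

$$d_j(t)=\mathbb E\big[\|w_t-w_t^j\|\ \big|\ \mathcal F_t\big].$$

It averages over the data only, and it vanishes for $t<\tau_j$.

Fix an end-task index $i$. Write $\mathbb P_u,\mathbb E_u$ for conditioning on $I_u=i$, which leaves the other indices i.i.d. Set

$$b=\beta_r-\beta_s,\qquad K=6\beta_r/b,\qquad \bar q=(q+Q)/2.$$

Note that $Q-q=c\lambda_rb$.

### A.2 Standard Facts

By symmetry, $\epsilon_{\rm gen}=|\mathbb E[f_e(w_T^i;z_i)-f_e(w_T;z_i)]|\le\mathbb E\min\{1,Ld_i(T)\}$. Splitting according to $\tau_i$ gives

$$\epsilon_{\rm gen}\le p_e\sum_{u=1}^T\min\big\{(1-p_e)^{u-1},\ LD^u_T\big\},\qquad D^u_t:=\mathbb E_u[d_i(t)\mathbf 1\{\tau_i=u\}].\tag{2}$$

Suppose nonnegative sequences satisfy $D_t\le(1+\mu/t+e_t)D_{t-1}+g_t/t$ for $t>t_0$, where $\mu>0$ and $\sum e_t\lesssim1$. Using $1+x\le e^x$, we get

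$$D_t\lesssim D_{t_0}(t/t_0)^\mu+\sum_{n=t_0+1}^t(t/n)^\mu g_n/n.\tag{3}$$

The first term is omitted if $D_{t_0}=0$. We evaluate such sums using

$$\sum_{n>v}n^{-1-\mu}\le(1+1/\mu)v^{-\mu},\qquad\sum_{n=1}^t\frac1n\Big(\frac nt\Big)^\mu\le1+1/\mu\qquad(v,\mu>0).\tag{4}$$

We also use the inequality of McDiarmid (1989). If $Y$ is a function of $M$ independent variables, and changing one of them changes $Y$ by at most 1, then $\mathbb P(Y\le\mathbb EY-x)\le e^{-2x^2/M}$ for $x>0$.

### A.3 Growth of Influences

**Lemma A.1 (Leave-two-out recursion).** *With all influences on the right evaluated at $t-1$, every index $k$ satisfies*

$$\mathbb E[d_k(t)\mid\mathcal F_{t-1}]\le\Big(1+\frac Qt\Big)d_k+\frac{2cLp_k}t,\tag{5}$$

$$\mathbb E[d_k(t)\mid\mathcal F_{t-1}]\le\Big(1+\frac qt+\frac{c^2\beta_r^2}{2t^2}\Big)d_k+\frac{2c(Lp_k+\Delta)}t+\frac{Q-q}{tN_r}\sum_{j\in\mathcal R\setminus\{k\}}\min\{d_k,Kd_j\}.\tag{6}$$

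*Proof.* Fix the indices, so that expectations are over the data. If $I_t=k$, then $d_k(t)\le d_k+2cL/t$. If $I_t=j\ne k$, smoothness gives

$$d_k(t)\le(1+c\beta_j/t)d_k.\tag{7}$$

Averaging over $I_t$ proves (5).

Now let $I_t=j\in\mathcal R\setminus\{k\}$. Define the expansion

$$\mathcal E_z(w,w')=-\Big\langle\frac{w-w'}{\|w-w'\|},\ \nabla f_r(w;z)-\nabla f_r(w';z)\Big\rangle,\qquad\mathcal E_z(w,w)=0.$$

By concavity of the square root, a step of size $\alpha$ on $z$ takes the distance $\|w-w'\|$ to at most

$$(1+\alpha^2\beta_r^2/2)\|w-w'\|+\alpha\,\mathcal E_z(w,w').\tag{8}$$

We claim that

$$|\mathcal E_z(w,w')-\mathcal E_z(\tilde w,\tilde w')|\le3\beta_r\delta,\qquad\delta=\|w-\tilde w\|+\|w'-\tilde w'\|.\tag{9}$$

The two gradient differences are within $\beta_r\delta$ of each other. The two unit vectors are within $2\delta/\|\tilde w-\tilde w'\|$, and the gradient difference at $(\tilde w,\tilde w')$ has norm at most $\beta_r\|\tilde w-\tilde w'\|$. This gives (9) when both distances are nonzero. If one distance is zero, the other is at most $\delta$, and (9) follows from smoothness.

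Suppress the time index $t-1$. The pair $(w^j,w^{jk})$ is independent of $z_j$ and has the law of $(w,w^k)$. Moreover $\mathbb E\|w-w^j\|=\mathbb E\|w^k-w^{jk}\|=d_j$. Apply (9), integrate out $z_j$, and use Assumption A.1 with the smoothness of $F_s$:

$$\mathbb E\,\mathcal E_{z_j}(w,w^k)\le\mathbb E\|\nabla F_r(w^j)-\nabla F_r(w^{jk})\|+6\beta_rd_j\le\beta_sd_k+2\Delta+6\beta_rd_j.$$

Insert this into (8) and take the better of the result and (7):

$$d_k(t)\le\Big(1+\frac qt+\frac{c^2\beta_r^2}{2t^2}\Big)d_k+\frac{2c\Delta}t+\frac{cb}t\min\{d_k,Kd_j\}.$$

Averaging over $I_t$, with (7) for the smooth indices, proves (6). ∎

Under $\mathbb P_u$, (5) and (6) hold at every step $t\ne u$. Step $u$ multiplies $d_j$ by at most $1+c\beta_r$ for $j\ne i$. We absorb this factor into $e_u$ when applying (3).

**Lemma A.2 (Influence of rough examples).** *Let $u\ge1$ and $j\in\mathcal R\setminus\{i\}$.*

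*(a) For all $t$ and all real $v>0$,*
$$\mathbb E_u[d_j(t)\mathbf 1\{\tau_j>v\}]\lesssim\mathbb P_u(\tau_j>v)\,N_r^{-1}(t/v)^Q.$$

*(b) If $N_r\ge N_e$, $t\le T_{\rm data}$ and $0<x\le1$, then*
$$\mathbb E_u[d_j(t)\mathbf 1\{\tau_j>xN_r\}]\lesssim_\lambda x^{-Q}(t/T_{\rm data})^{\bar q}.$$

*Proof.* (a) The left side vanishes for $t\le v$. For $t>v$, multiply (5) by the indicator, take expectations, and apply (3) and (4).

(b) The idea is that examples first drawn late have little influence, so in (6) they lower the growth rate of the others.

If $H$ is bounded by a constant, (b) follows from (a). We may therefore assume $H$ is large. Write $N=N_r\ge H$ and

$$M=\lceil N\ell/8\rceil,\qquad t_1=\lceil N^{1+1/Q}H^{-1/(2Q)}\rceil.$$

For large $H$, we have $N\le M\le N\ell/4$ and $M\le t_1\le T_{\rm data}H^{-1/(2Q)}$.

Let $\mathcal L=\{k\in\mathcal R\setminus\{i\}:\tau_k>M\}$. Each index in $\mathcal R\setminus\{i\}$ belongs to $\mathcal L$ with the same probability

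$$\pi\ge(1-1/N)^M\ge e^{-\ell/2}=(\log 16H)^{-1/2}.$$

Let $G=\{|\mathcal L|\ge\pi N/2\}\in\mathcal F_M$. Since $\mathbb E_u|\mathcal L|\ge3\pi N/4$, McDiarmid's inequality gives $\mathbb P_u(G^c)\le e^{-\pi^2N^2/(8M)}\le N^{-2}$ for large $H$.

Put $Q'=Q-(Q-q)\pi/2\ge\bar q$. We show that

$$\mathbb E_u[d_j(t)\mathbf 1\{\tau_j>xN\}]\lesssim x^{-Q}H^{-1/2}(t/t_1)^{Q'}+N^{-1}(t/M)^Q.\tag{10}$$

For $t\le t_1$, part (a) gives the bound $x^{-Q}H^{-1/2}(t/t_1)^Q$, which suffices. Let $t>t_1$.

We always have $d_j(M)\le2cL(1+\log M)$. By (5), the event $G^c$ therefore contributes at most a constant times $N^{-2}(\log M)(t/M)^Q$. The last term of (10) covers this.

On $G$, apply (6) to $d_j$. Bound $\min\{d_j,Kd_k\}$ by $Kd_k$ for $k\in\mathcal L$ and by $d_j$ otherwise. Control the terms with $k\in\mathcal L$ by (a) with $v=M$, and use $p_j+\Delta\le2/H$. Then $D_t=\mathbb E_u[d_j(t)\mathbf 1\{\tau_j>xN\}\mathbf 1_G]$ satisfies the hypothesis of (3) from time $t_1$, with

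$$\mu=Q',\qquad D_{t_1}\lesssim x^{-Q}H^{-1/2},\qquad g_t\lesssim H^{-1}+(Q-Q')N^{-1}(t/M)^Q.$$

By (4), summing the last term costs a factor $1+1/(Q-Q')$, which its prefactor cancels. This proves (10).

Finally, $N^{-1}(t/M)^Q\le8^Q(t/T_{\rm data})^Q$, and

$$H^{-1/2}(t/t_1)^{Q'}\le(t/T_{\rm data})^{Q'}\,\ell^Q\,H^{-(Q-Q')/(2Q)}.$$

The product of the last two factors is at most $\ell^Q\exp\big(-\frac{(Q-q)\log H}{4Q\sqrt{\log16H}}\big)\le C$. Since $Q\ge Q'\ge\bar q$, part (b) follows. ∎

### A.4 Stability of the End-task

**Lemma A.3 (Influence of an end-task example).** *Suppose that*

$$\mathbb E_u[d_j(t)\mathbf 1\{\tau_j>xN_r\}]\le\Lambda x^{-Q}(t/T)^{\bar q}$$

*for all $u,t\le T$, $x\in(0,1]$ and $j\in\mathcal R\setminus\{i\}$. Then, for $u\le T$,*

$$D_T^u\lesssim\min\Big\{\frac{T^Q}{u^{1+Q}},\ \ \frac{T^q}{u^{1+q}}+\Delta^{1-q/Q}\frac{T^q}{u^\kappa}+\Lambda\Big\}.\tag{11}$$

*Proof.* We have $D_u^u\le2cL/u$ and $p_e\mathbb P_u(\tau_i=u)=p_e(1-p_e)^{u-1}\le1/u$. Hence (5), (3) and (4) give

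$$D_t^u\lesssim t^Q/u^{1+Q}\qquad(t\ge u).\tag{12}$$

This is the first bound in (11).

Set $x_t=(t/T)^{(Q-q)/(4Q)}$. At most $x_tN_r$ indices have $\tau_j\le x_tN_r$. So, for every index sequence,

$$\sum_{j\in\mathcal R\setminus\{i\}}\min\{d_i,Kd_j\}\le x_tN_rd_i+K\sum_{j\in\mathcal R\setminus\{i\}}d_j\mathbf 1\{\tau_j>x_tN_r\}.$$

By (6), $D_t^u$ satisfies the hypothesis of (3) for $u<t\le T$, with $\mu=q$ and

$$e_t=\frac{c^2\beta_r^2}{2t^2}+\frac{(Q-q)x_t}t,\qquad g_t\lesssim\frac1u+\Delta+(Q-q)\Lambda\Big(\frac tT\Big)^{q+(Q-q)/4}.$$

By (4), $\sum_{t\le T}e_t\lesssim1$, uniformly in $\lambda_e$. Start (3) at any integer $v\in[u,T]$, and use (12) and (4):

$$D_T^u\lesssim\Big(\frac{v^Q}{u^{1+Q}}+\Delta\Big)\Big(\frac Tv\Big)^q+\Lambda.$$

If $u\Delta\le1$, take $v=u$. Otherwise take $v=\lceil u(u\Delta)^{1/Q}\rceil$, provided this is at most $T$. Either choice gives the second bound in (11). In the remaining case, $X=T^Q/u^{1+Q}$ is at most $\Delta$. Then $X\le\Delta^{1-q/Q}X^{q/Q}=\Delta^{1-q/Q}T^q/u^\kappa$, and (12) suffices. ∎

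**Proof of Theorem 3.1.** By Lemma A.2(a), Lemma A.3 applies with $\Lambda\lesssim(t_Q/N_r)^{1+Q}$. Insert (11) into (2) and distribute the minimum over the three terms. By (4),

$$\sum_u\min\{1,(t_q/u)^{1+q}\}\lesssim t_q,\qquad\sum_u\min\{A,(t_Q/u)^{1+Q}\}\lesssim t_QA^{Q/(1+Q)}\quad(A>0).$$

Taking $A=\Lambda$ gives the term $t_Q(t_Q/N_r)^Q$. Taking $A=1$ gives the overall bound $p_et_Q$.

For the remaining term, compare with an integral and substitute $u=xt_Q\Delta^{-1/(1+Q)}$:

$$\sum_u\min\big\{1,\ (t_Q/u)^{1+Q},\ \Delta^{1-q/Q}(t_Q/u)^\kappa\big\}\le t_Q\,\omega(\Delta).$$

This proves (1).

Under the stronger condition, any two example gradients at the same point differ by at most $2\Delta$. So $D_u^u\le2c\Delta/u$, and (5) holds with $\Delta$ in place of $L$. This gives $D_t^u\lesssim\Delta t^Q/u^{1+Q}$.

Comparing with the gradient of one fixed smooth-task example also gives $d_i(t)\le(1+q/t)d_i(t-1)+4c\Delta/t$ at every step. Starting this recursion at $\lceil u^{1+1/Q}\rceil$ yields $D_T^u\lesssim\Delta(t_Q/u)^\kappa$. If that starting time exceeds $T$, then $u>t_Q$, and the same bound follows from the previous one. Thus

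$$D_T^u\lesssim\Delta\min\{(t_Q/u)^\kappa,(t_Q/u)^{1+Q}\},$$

and (2) gives $\epsilon_{\rm gen}\lesssim p_et_QJ(\Delta)$. ∎

**Proof of Theorem 3.2(a).** We may assume $\vartheta=T/T^\star\le1$. By Lemma A.2(b), Lemma A.3 applies with $\Lambda\lesssim_\lambda\vartheta^q$. Since $T_{\rm sim}^q=N_e^\kappa H^{1-q/Q}$, we also have

$$T^q\le\vartheta^qN_e^{1+q},\qquad\Delta^{1-q/Q}T^q\le\vartheta^qN_e^\kappa.$$

Let $0<\xi\le1$. As $\kappa\le1+q$, (11) gives $D_T^u\lesssim_\lambda\vartheta^q\xi^{-1-q}$ for $u\ge\xi N_e$.

In (2), the terms with $u<\xi N_e$ contribute at most $\xi$. Those with $u>N_e/\xi$ contribute at most $\mathbb P(\tau_i>N_e/\xi)\le\xi/\lambda_e$. At most $N_e/\xi$ terms remain. Hence $\epsilon_{\rm gen}\lesssim_\lambda\xi+\vartheta^q\xi^{-2-q}$. Choose $\xi=\vartheta^{q/(3+q)}$. ∎

## Appendix B. Lower Bounds for Dynamic Sampling

Both lower bounds come from one construction. Fix integers $u\ge k\ge1$ and put $h=\min\{u/k,1/\Delta\}$. Call an index, and its example, *recorded* if the index is drawn at least $k$ times in the first $u$ steps.

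**Proposition B.1.** *Suppose each end-task index is recorded with probability at least $\frac{\lambda_e}2\min\{1,u/N_e\}$. There is a problem satisfying the assumptions of Section 3, with $\alpha_t=c/t$, such that $\epsilon_{\rm gen}\gtrsim_\lambda\min\{1,u/N_e\}$ whenever either of the following holds:*

*(a) $T\ge Cu(u/k)^{1/Q}h^{1/q-1/Q}$;*

*(b) $T\ge Cu(u/k)^{1/Q}$, and each rough index is unrecorded with probability at most $1/\log(eh)$.*

The parameter will consist of a clock $\sigma$, a record $x$ and a code $y$. SGD first writes the examples it sees into $x$. It then creates a short vector $y$ whose direction encodes $x$. Negative curvature enlarges $y$ until the loss can detect the recorded examples.

### B.1 Construction

Both tasks draw $z$ uniformly from $\{\pm e_1,\dots,\pm e_m\}\subset\mathbb R^m$, where $m$ will be large. Let

$$w=(\sigma,x,y)\in\mathbb R\times\mathbb R^m\times(\mathbb R^3)^{\otimes m}.$$

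Fix $C^\infty$ functions $\chi,g,\Gamma$ on $\mathbb R$ with compactly supported derivatives, such that:

- $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $0\le\chi'\le2$;
- $g$ is odd and nondecreasing, $|g|\le1/4$, and $g(\xi)=\xi$ on $[0,1/8]$;
- $\Gamma'(\sigma)=\sigma$ on $[0,3]$, and $\Gamma'\ge0$ on $[0,\infty)$.

**The code.** Let $\mathbf b_-,\mathbf b_0,\mathbf b_+$ be an orthonormal basis of $\mathbb R^3$. Define

$$\varphi(\xi)=\cos\big(\tfrac\pi2\chi(|\xi|)\big)\mathbf b_0+\sin\big(\tfrac\pi2\chi(|\xi|)\big)\mathbf b_{\operatorname{sign}\xi},\qquad v(x)=\bigotimes_{n=1}^m\varphi(x_n),$$

$$\Psi(x,y)=\big(1-\chi(\|y\|-1)\big)\langle v(x),y\rangle.$$

The curve $\varphi$ is smooth and has unit norm, so $\langle\varphi,\varphi'\rangle=0$. Hence $v$ and the vectors $\partial_nv$ are mutually orthogonal. So are the vectors $\partial_n\partial_{n'}v$ with $n<n'$. For any unit vector $\theta$, it follows that

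$$\|Dv[\theta]\|\le\|\varphi'\|_\infty,\qquad\|D^2v[\theta,\theta]\|\le\|\varphi''\|_\infty+2\|\varphi'\|_\infty^2.$$

Since $\Psi$ vanishes for $\|y\|\ge2$, its value, gradient and Hessian are bounded independently of $m$.

For $z=\pm e_n$, let $P_z$ project the $n$th tensor factor orthogonally onto $\mathbf b_\pm$. These projections commute, and $P_zP_{-z}=0$.

**The potentials.** We choose a small $R\le1$ and then a small $\eta>0$, both depending only on $c,L,\beta_e,\beta_a$. We require in particular $\eta c\le\min\{R/8,1/b\}$ and $\eta\le\beta_s/10$. Put

$$\rho=\eta ck/u,\qquad\bar\rho=\eta c/h=\max\{\rho,\eta c\Delta\}\le R/8.$$

Define $\Phi_0,\Phi_1,\Phi_2$ on $[0,\infty)$, vanishing at 0, by the following continuous derivatives.

- $\Phi_0'(\xi)=\beta_s\max\{\xi/2,\xi-\rho\}$ on $[0,R]$. It is constant on $[R,3R]$, then falls with slope $-\beta_s/2$ to zero, and stays zero.
- $\Phi_1'(\xi)=b\,(\min\{\xi,\ 2\eta c\Delta-\xi\})_+$.
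- $\Phi_2'(\xi)=b\,(\min\{\xi-2\bar\rho,\ 2R-\xi\})_+$.

**The losses.** With $\psi(\xi)=\chi(\xi/R-2)$, set

$$\begin{aligned}
U(w;z)&=\Gamma(\sigma)+\big(1-\chi(\sigma-1)\big)g(\langle x,z\rangle)+\chi(\sigma-2)\rho^2\Psi(x/\rho,y/\rho)\\
&\quad+\psi(\|P_zy\|)-\psi(\|P_{-z}y\|),\\
V(y;z)&=\Phi_1(\|y\|)+\Phi_2(\|P_zy\|)-\Phi_2(\|P_{-z}y\|),\\
f_s&=\tfrac12-\Phi_0(\|y\|)-\eta U,\qquad f_r=f_s-V.
\end{aligned}$$

Start at $x_0=0$, $y_0=0$ and $\sigma_0=\prod_{t\le u}(1+\eta c/t)^{-1}$.

**Lemma B.2.** *These losses satisfy the assumptions of Section 3.*

*Proof.* Each $\Phi_n'$ is at most $\beta_rR$ and is supported in $[0,5R]$. The value, gradient and Hessian of $U$ are bounded by a constant $C_R$ depending only on $R$. Choosing $R$ and then $\eta$ small gives the range $[0,1]$, the Lipschitz constant $L$, and $\eta C_R\le\beta_s/2$.

All terms have Lipschitz gradients, so it suffices to bound the Hessians almost everywhere. The Hessian of $\Phi(\|y\|)$ has eigenvalues $\Phi''(\|y\|)$ and $\Phi'(\|y\|)/\|y\|$.

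For $\|y\|<2\rho$ or $\|y\|>2R$, the $\Phi_0$ term and $\eta U$ each have Hessian norm at most $\beta_s/2$. For $2\rho<\|y\|<2R$, the function $U$ depends only on $(\sigma,x)$. The Hessian of $f_s$ is then block diagonal, with blocks of norm at most $\beta_s$. Thus $f_s$ is $\beta_s$-smooth.

For $\|y\|<2\bar\rho$, only the first term of $V$ varies. For $\|y\|>2\bar\rho$, only the other two vary, and they act on orthogonal subspaces. Thus $V$ is $b$-smooth, and $f_r$ is $\beta_r$-smooth.

Finally, the symmetry $z\mapsto-z$ gives $F_s-F_r=\Phi_1(\|y\|)$. Its gradient has norm at most $b\eta c\Delta\le\Delta$. ∎

### B.2 Dynamics

Let $\mathcal N$ be the event that all training examples lie on different coordinate axes. It is independent of the indices, and $\mathbb P(\mathcal N^c)\le(N_e+N_a)^2/m$.

**Lemma B.3.** *On $\mathcal N$, the following hold for every index sequence.*

*(i) At all times, $P_{-z}y_t=0$ for every training example $z$, and $P_zy_t=y_t$ for every recorded one.*

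*(ii) The norm $\xi_t=\|y_t\|$ is nondecreasing and reaches $3\rho$ by time $Cu$.*

*(iii) If $\xi=\xi_{t-1}>2\rho$, then*

$$\xi_t\ge\xi+\frac ct\Big[\Phi_0'(\xi)+\mathbf 1\{I_t\in\mathcal R\}\Phi_1'(\xi)+\mathbf 1\{I_t\in\mathcal R\text{ is recorded}\}\Phi_2'(\xi)\Big].$$

*Proof.* **Recording.** For $t\le u$, we have $\sigma_t=(1+\eta c/t)\sigma_{t-1}$, so $\sigma_u=1$. While $1\le\sigma<2$, each step raises $\sigma$ by at least $\eta c/(2t)$, because $|\chi'g|\le1/2$.

As long as $\sigma<2$, the code stays at $y=0$, and $\langle x,z\rangle$ is nondecreasing for every training example. Each draw of $z$ up to time $u$ raises $\langle x,z\rangle$ by at least $\eta c/u$, unless it already exceeds $1/8$.

Let $\bar x$ be the record when $\sigma\ge2$ first holds. Then $\langle\bar x,z\rangle\ge0$ for training examples, and $\langle\bar x,z\rangle\ge\rho$ for recorded ones. Hence $\bar v=v(\bar x/\rho)$ satisfies the identities in (i).

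**Encoding.** From that time on, and as long as $\|y\|\le2\rho$, we claim that each step preserves $\sigma\ge2$, $x=\bar x$, and $y=\xi\bar v$ with $\xi\ge0$.

At such a point, all terms depending on $z$ have zero gradient. The $x$-gradient of the $\Psi$ term vanishes because $\langle\partial_nv,v\rangle=0$. Since $\Psi\ge0$ there, the clock increases by at least $\eta c\,\Gamma'(\sigma)/t\ge0$. The increment of $y$ is a multiple of $\bar v$, with coefficient at least

$$\frac ct\Big[\Phi_0'(\xi)+\eta\rho\,\chi(\sigma-2)\,\zeta'(\xi/\rho)\Big],\qquad\zeta(\theta)=\theta\big(1-\chi(\theta-1)\big).$$

Here $\zeta'=1$ on $[0,1]$ and $\zeta'\ge-4$ on $[1,2]$. As $\eta\le\beta_s/10$, the bracket is at least $\eta\rho\,\chi(\sigma-2)\ge0$. This proves the claim.

**Amplification.** Once $\|y\|>2\rho$, the $\Psi$ term vanishes, and the clock increases by $\eta c\,\Gamma'(\sigma)/t$. Given (i), a step on $z$ adds nonnegative multiples of $y$ and $P_zy$ to $y$. This preserves (i), because the projections commute. Taking the inner product with $y/\|y\|$ gives (iii).

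The clock estimates show that $\sigma\ge3$ by time $Cu$. After that, $\xi_t$ gains at least $\eta\rho c/t$ per step until it reaches $3\rho$. Enlarging $C$ gives (ii). ∎

**Proof of Proposition B.1.** We use one elementary fact. Let $\mu_t\in[0,c\beta_r]$ be independent with common mean $\mu$, and fix integers $1\le t'<t''$. With probability at least $1-\lambda_e/12$,

$$\prod_{t'<t\le t''}(1+\mu_t/t)\ge C^{-1}(t''/t')^\mu.\tag{13}$$

This follows from $\log(1+x)\ge x-x^2/2$ and Chebyshev's inequality, since $\sum\mu_t/t$ has bounded variance.

Work on $\mathcal N$. Starting at time $\lceil Cu\rceil$, we follow $\xi_t$ through four consecutive deterministic intervals. By monotonicity, reaching a target early causes no harm.

1. **Up to $\bar\rho$.** This is needed only if $\bar\rho>3\rho$, in which case $\bar\rho=\eta c\Delta$. By Lemma B.3(iii), each step multiplies $\xi-\rho$ by at least $1+c\beta_{I_t}/t$. By (13) with $\mu=Q$, multiplying the time by $C(u/(kh))^{1/Q}$ suffices.

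2. **Up to $3\bar\rho$.** Since $\Phi_0'(\xi)\ge\beta_s\xi/2$ in this range, a constant factor in time suffices.

3. **Up to $R$.** Each step multiplies $\xi-2\bar\rho$ by at least $1+\mu_t/t$, where $\mu_t=q+cb\,\mathbf 1\{I_t\in\mathcal R\text{ is recorded}\}$. We need total growth $R/\bar\rho\lesssim h$.

   In case (a), $\mu_t\ge q$, so a factor $Ch^{1/q}$ in time suffices.

   In case (b), let $\phi$ be the unrecorded fraction of rough indices. By Markov's inequality, $\phi\log(eh)\le12/\lambda_e$ with probability at least $1-\lambda_e/12$. Given $\mathcal F_u$, the $\mu_t$ are independent with mean $\mu=Q-(Q-q)\phi$. On the event above, $h^{1/\mu}\le h^{1/Q+\phi/q}\le Ch^{1/Q}$. By (13), a factor $Ch^{1/Q}$ suffices.

4. **Up to $3R$.** Here $\Phi_0'\ge\beta_sR/2$, so a constant factor suffices.

Multiplying these factors gives the times in (a) and (b). Thus $\xi_T\ge3R$ on $\mathcal N\cap\mathcal G$, where $\mathcal G$ depends only on the indices and $\mathbb P(\mathcal G^c)\le\lambda_e/4$.

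The difference $F_e(w)-f_e(w;z)$ is the part of $-f_e$ that is odd in $z$. On $\mathcal N$, we have $\sigma_T\ge2$, so Lemma B.3(i) makes this difference nonnegative at $w_T$ for every training example. For a recorded example, it is at least $\eta\psi(\xi_T)$, which equals $\eta$ on $\mathcal G$.

Let $Y$ be the recorded fraction of end-task indices, and let $\bar Y=\min\{1,u/N_e\}$. Then $Y\le\bar Y$ always, and $\mathbb EY\ge\lambda_e\bar Y/2$ by hypothesis. Hence $\mathbb E[Y\mathbf 1_{\mathcal G}]\ge\lambda_e\bar Y/4$, and

$$\epsilon_{\rm gen}\ge\mathbb P(\mathcal N)\,\eta\lambda_e\bar Y/4-\mathbb P(\mathcal N^c).$$

Taking $m$ large completes the proof. ∎

### B.3 Proofs of the Lower Bounds

For $k=1$, the hypothesis of Proposition B.1 always holds, because $1-(1-p_e)^u\ge\frac12\min\{1,up_e\}$.

**Proof of Theorem 3.2(b).** If $T^\star=T_{\rm sim}$, apply Proposition B.1(a) with $k=1$ and $u=N_e$, so that $h=H$.

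Otherwise $N_r\le T_{\rm data}<T_{\rm sim}\le N_e^{1+1/q}$. Set

$$n=\Big\lceil\frac{2N_r}{\min\{\lambda_e,\lambda_a\}}\Big\rceil,\qquad h=\min\{n,1/\Delta\},\qquad k=\lceil4\log(2\log(eh))\rceil,\qquad u=kn.$$

The number of draws of any end-task or rough index by time $u$ is binomial with mean at least $2k$. By Chernoff's bound, the index is unrecorded with probability at most $e^{-k/4}\le1/(2\log(eh))$. Proposition B.1(b) therefore gives $\epsilon_{\rm gen}\ge1/C$ for all $T\ge Ckn^{1+1/Q}$.

Finally, $h\lesssim_\lambda H^{1+1/q}$. Hence $k\lesssim_\lambda\ell$ and $kn^{1+1/Q}\lesssim_\lambda T_{\rm data}$. ∎

**Proof of Theorem 3.3.** Take $k=1$. Condition (a) of Proposition B.1 reads

$$T\ge C\min\{u^{1+1/q},\ u^{1+1/Q}\Delta^{1/Q-1/q}\}.$$

It holds for $u=\big\lfloor c_1\max\{t_q,\ t_Q\Delta^{(Q-q)/(q(1+Q))}\}\big\rfloor$ when $c_1>0$ is a small constant. Also $u\ge1$ once $T\ge C$.

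If the indicator in the theorem equals 1, take $u=\lfloor c_1t_Q\rfloor$ instead. Provided the constant in the indicator is large, a rough index is unrecorded with probability at most

$$e^{-\lambda_ru/N_r}\le1/\log(16T)\le1/\log(eh).$$

So condition (b) holds. In each case, $u$ is at least a constant times the largest of the three terms in the theorem. ∎

## Appendix C. Comparison with the Earlier Bound

Appendix E of Dery et al. (2023) proves two bounds. Put $\mu=\lambda_sq$. In our notation, and at fixed weights, their orders are

$$(\Delta+2L)^{1/(1+\mu)}(p_eT)^{\mu/(1+\mu)}\qquad\text{and}\qquad p_eT^{Q/(1+Q)}.$$

1. The first is vacuous after order $N_e$ steps, even at $\Delta=0$. Up to constants, it is no better than $\min\{1,p_eT\}$, which bounds the probability that a given example is used at all.
2. Their Theorem 4.1 displays the first bound with $\Delta$ in place of $\Delta+2L$, a simplification made for $\Delta\gg2L$. The gradient condition in Assumption A.1 always holds with $\Delta=2L$. Theorem 3.3 shows that the displayed form cannot be extended to small $\Delta$ under that assumption, since the worst-case error is positive at $\Delta=0$. Under the per-example condition, the second part of Theorem 3.1 gives a bound that does vanish with $\Delta$.
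3. The second is the rate of Hardt et al. with averaged smoothness. Bound (1) recovers it by choosing 1 in the minimum, and improves it by a factor of up to $t_Q/t_q$.
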